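# Worst-case iteration counts for low-rank modifications of preconditioners for saddle point systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a low-rank modification can slow down a Krylov iteration in exact arithmetic, counting the steps needed to meet a fixed tolerance for every right-hand side. If the conjugate gradient method needs $t$ steps, then after a positive semidefinite update of rank $k$ it needs at most an explicit number $F_k(t)=t\ln t/\ln(1+1/k)+O(kt)$. This number is attained for every $k$, $t$ and tolerance. We apply the result to the block diagonal preconditioner of Greif and Overton, in which $k$ constraint rows are dropped from the augmentation term. For $t\ge2$, the worst case for the inner iteration is exactly $F_k(t)-k$. With exact inner solves, the outer MINRES iteration needs at most $F_k(t)+2k+2$ steps, and for fixed $k$ and tolerance and large $t$ it can need $\frac1{10}kt\ln t$. The latter examples have a small augmentation parameter. For a large parameter the logarithm disappears from the outer count, but at small tolerances that count can still be multiplied by $k+1$. The examples with logarithmic growth also occur on central paths of nondegenerate semidefinite programs.

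**Key words.** saddle point systems, preconditioners, low-rank modification, conjugate gradient method, MINRES

**AMS subject classifications.** 65F08, 65F10, 41A10, 90C22

## 1. Introduction

Let $\mathbf E$ be a symmetric positive definite $n\times n$ matrix, let $\mathbf A$ be an $m\times n$ matrix of rank $m<n$, and form the saddle point matrix

$$\mathbf H=\begin{bmatrix}\mathbf E^{-1}&\mathbf A^T\\ \mathbf A&0\end{bmatrix}.\tag{1.1}$$

Methods for solving systems with this matrix are surveyed in [2]. Greif and Overton [9] studied the preconditioner

$$\mathbf K=\begin{bmatrix}\mathbf E^{-1}+\mathbf A^T\mathbf V\mathbf A&0\\0&\mathbf W\end{bmatrix},\qquad \mathbf W^{-1}=\mathbf V+\mathbf Y^T\mathbf Y,\tag{1.2}$$

where $\mathbf W$ is positive definite, $\mathbf V$ is positive semidefinite, and $\mathbf Y$ has $k\ge1$ rows. An outer MINRES iteration [14] is applied to $\mathbf K^{-1}\mathbf H$. Systems with the leading block of $\mathbf K$ are solved by an inner conjugate gradient (CG) iteration, whose preconditioned matrix is

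$$\mathbf B=\mathbf I+\mathbf E\mathbf A^T\mathbf V\mathbf A .$$

We write $\mathbf K_*$ and $\mathbf B_*$ for the unmodified matrices, in which $\mathbf V$ is replaced by $\mathbf W^{-1}$. The matrix $\mathbf K_*^{-1}\mathbf H$ has the eigenvalue $1$ with multiplicity $n$, and $m$ eigenvalues in $(-1,0)$ [9, 10].

The case of main interest has $\mathbf W^{-1}=\beta\mathbf I$ and $\mathbf V$ diagonal, with $k$ diagonal entries equal to zero and the others equal to $\beta$. We then say that $k$ *rows are dropped*, since each inner step avoids $k$ rows of $\mathbf A$. Partial augmentation of a similar kind is used in [3] for singular leading blocks. The interlacing theorem of [9] shows that $2k$ eigenvalues leave the range occupied by the others, and from this the price of the modification is estimated there at up to $2k$ additional outer steps.

Our purpose is to find the true price. For a finite set $\Sigma$ of nonzero real numbers and $0<\varepsilon<1$, define

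$$\tau_\varepsilon(\Sigma)=\min\Big\{\deg p:\ p(0)=1,\ \max_{x\in\Sigma}|p(x)|\le\varepsilon\Big\}.\tag{1.3}$$

For a matrix, $\tau_\varepsilon$ refers to its spectrum. It is exactly the number of steps after which CG or MINRES has reduced the norm that it minimizes by the factor $\varepsilon$, for every right-hand side [6, 8]. If this number is $t$ before a modification of rank $k$, how large can it be afterwards?

Two kinds of answer are available. Bounds that depend only on an interval containing the spectrum increase by one step for each large outlier [1, 12]; this is the reasoning behind the estimate $2k$. Such bounds take no account of clusters inside the interval. For exact termination, Farrell [5] proved that a rank-$k$ update multiplies the number of distinct eigenvalues of a diagonalizable matrix by at most $k+1$; see also [15]. That theorem does not cover a positive tolerance, because a tight cluster may require several roots of the residual polynomial, depending on what lies below it [4, 7]. We are not aware of an earlier sharp comparison of the counts (1.3) themselves.

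We show that the factor $k+1$ is false at a positive tolerance, and that the correct factor is of order $k\log t$. For example, ten CG steps can become 45 after a positive semidefinite update of rank one, and they cannot become 46.

In Section 2 we define $F_k(t)$ and prove the upper bound for symmetric modifications that do not decrease the smallest eigenvalue. In Section 3 we show that it is attained, and we find the exact worst case for the inner iteration. Section 4 gives upper and lower bounds for the outer iteration, which agree up to an absolute constant when $t$ is large in terms of $k$ and $\varepsilon$. Section 5 transfers the examples to semidefinite programming.

Arithmetic is exact throughout, and outer steps are counted with exact inner solves. The eigenvalues of the dual Schur complement $\mathbf M=\mathbf A\mathbf E\mathbf A^T$ are denoted by $\gamma_1\le\dots\le\gamma_m$. Every positive definite $\mathbf M$ arises from $\mathbf E=\mathbf I$ and $\mathbf A=[\mathbf M^{1/2}\ \ 0]$ with $n=m+1$, so we specify examples by giving $\mathbf M$.

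## 2. Residual polynomials under a low-rank modification

Fix $k\ge1$ and define

$$h_1=1,\qquad h_{l+1}=k+\left\lceil\frac{h_1+\dots+h_l}{l}\right\rceil,\qquad F_k(t)=kt+\sum_{i=1}^t h_i .\tag{2.1}$$

The number $h_i$ will be the multiplicity given to the $i$th root of a residual polynomial. Each new term exceeds the mean of its predecessors, so the means increase and the sequence is nondecreasing. Put

$$c_j=h_{j+1}-h_j\ge0,\qquad G_l=\sum_{j=1}^l jc_j=\sum_{i=1}^l(h_{l+1}-h_i).$$

By (2.1),

$$kl\le G_l<(k+1)l,\qquad l\ge1.\tag{2.2}$$

The left inequality will yield the upper bound, and the right inequality will yield the examples. We first determine the size of $F_k$.

**Lemma 2.1.** *Let $\rho=1+1/k$. For all $t\ge1$,*

$$(k+1)t+\log_\rho t!\ \le\ F_k(t)\ \le\ (2k+2)t+\log_\rho t!\,.$$

*In particular, $F_k(t)=t\ln t/\ln(1+1/k)+O(kt)$ with an absolute constant. Moreover, $F_1(t)=2t+\sum_{i\le t}\lceil\log_2 i\rceil$.*

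*Proof.* List each positive integer $j$ exactly $c_j$ times, as $j_1\le j_2\le\cdots$. Let $\sigma_a=j_1+\dots+j_a$ and $\sigma_0=G_0=0$. If $l=j_{a+1}$, then (2.2) gives

$$k(l-1)\le G_{l-1}\le\sigma_a\le G_l-l<kl .$$

Hence $j_{a+1}=\lfloor\sigma_a/k\rfloor+1$. It follows that $h_{l+1}-1$, the number of list entries not exceeding $l$, is the least $a$ with $\sigma_a\ge kl$. It also follows that

$$\sigma_k=k,\qquad \sigma_{a+1}+k\le\rho(\sigma_a+k),\qquad \sigma_{a+1}+1\ge\rho(\sigma_a+1).$$

Thus $\sigma_a\le k(\rho^a-1)$ and $\sigma_{k+a}\ge(k+1)\rho^a-1\ge k\rho^a$. Consequently

$$1+\log_\rho i\le h_i\le k+2+\log_\rho i,\qquad i\ge1,$$

and we sum over $i$. The asymptotic form uses $1/\ln\rho\le k+1$. For $k=1$ we have $\sigma_a=2^a-1$, so $h_i=1+\lceil\log_2 i\rceil$. ∎

**Table 2.1.** *Values of $F_k(t)$.*

| | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ | $t=10$ |
|---|---|---|---|---|---|---|
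| $k=1$ | 2 | 5 | 9 | 13 | 18 | 45 |
| $k=2$ | 3 | 8 | 14 | 21 | 29 | 74 |
| $k=3$ | 4 | 11 | 20 | 30 | 41 | 105 |

Let $\Sigma$ and $\Sigma'$ be nonempty finite subsets of $(0,\infty)$. We call $\Sigma'$ a *$k$-modification* of $\Sigma$ if $\min\Sigma'\ge\min\Sigma$ and every open interval disjoint from $\Sigma$ contains at most $k$ points of $\Sigma'$.

**Theorem 2.2.** *Let $\Sigma'$ be a $k$-modification of $\Sigma$, and let $\tau_\varepsilon(\Sigma)\le t$. There is a polynomial $q$ of degree at most $F_k(t)$ such that $q(0)=1$, $|q|\le\varepsilon$ on $\Sigma'$, and $q$ vanishes at all points of $\Sigma'$ beyond $\max\Sigma$. The degree bound can be lowered to*

1. *$F_k(t)-k$, if $\max\Sigma'\le\max\Sigma$;*
2. *$(k+1)t$, if $\max\Sigma\le2\min\Sigma$.*

*Proof.* The bounds increase with $t$, so we may assume $t=\tau_\varepsilon(\Sigma)$. Choose

$$p(x)=\prod_{i=1}^t(1-x/\theta_i),\qquad |p|\le\varepsilon\ \text{ on }\Sigma .$$

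For $x\in\Sigma$, the modulus of a factor is $x|1/x-1/\theta_i|$. It does not increase if we replace $1/\theta_i$ by the nearest point of the real interval $[1/\max\Sigma,\,1/\min\Sigma]$. We may therefore assume

$$\min\Sigma\le\theta_1\le\dots\le\theta_t\le\max\Sigma .$$

Call $\lambda\in\Sigma'$ *exceptional* if $|p(\lambda)|>\varepsilon$ or $\lambda>\max\Sigma$. By monotonicity, $|p|\le\varepsilon$ on $[\min\Sigma,\theta_1]$ and on $[\theta_t,\max\Sigma]$. On $(\theta_i,\theta_{i+1})$ the function $\ln|p|$ is concave, so the set where $|p|>\varepsilon$ is an open interval, possibly empty, disjoint from $\Sigma$. Hence there are at most $k$ exceptional points in each $(\theta_i,\theta_{i+1})$, at most $k$ beyond $\max\Sigma$, and no others. Put

$$r(x)=\prod_{\lambda\text{ exceptional}}(1-x/\lambda).$$

Then $\deg r\le kt$, and $\deg r\le k(t-1)$ in case 1.

The factor $r$ removes the exceptional points but can be very large elsewhere. To compensate, we use the truncated products $p_j(x)=\prod_{i>j}(1-x/\theta_i)$ and set

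$$q=r\,p\prod_{j=1}^{t-1}p_j^{\,c_j}=r\prod_{i=1}^t(1-x/\theta_i)^{h_i}.$$

This polynomial has the required degree and vanishes at the exceptional points.

Let $x\in\Sigma'$ be nonexceptional, and let $l$ be the number of indices $i$ with $x>2\theta_i$. Since $|p(x)|<1$, we have $l\le t-1$. If $l=0$, all factors of $r$ and of the $p_j$ have modulus at most $1$, and $|q(x)|\le\varepsilon$. Otherwise put

$$L_i=\ln(x/\theta_i-1)\quad(i\le l),\qquad L=L_1+\dots+L_l ,$$

so that $L_1\ge\dots\ge L_l>0$. For $\lambda\ge\theta_i$ we have $|1-x/\lambda|\le\max(1,x/\theta_i-1)$. Therefore $|r(x)|\le e^{kL}$. For $j>l$ we have $|p_j(x)|\le1$, while for $j\le l$,

$$|p_j(x)|=|p(x)|\,e^{-(L_1+\dots+L_j)}\le e^{-jL/l}.$$

Combining these estimates with (2.2), we obtain

$$|q(x)|\le\varepsilon\exp\big(kL-G_lL/l\big)\le\varepsilon .$$

In case 2 every nonexceptional point has $l=0$, so we may take $q=rp$ instead. ∎

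**Corollary 2.3.** *Let $\mathbf S$ and $\mathbf S'$ be symmetric positive definite, with $\operatorname{rank}(\mathbf S'-\mathbf S)\le k$ and $\lambda_{\min}(\mathbf S')\ge\lambda_{\min}(\mathbf S)$. Then the spectrum of $\mathbf S'$ is a $k$-modification of that of $\mathbf S$. In particular, $\tau_\varepsilon(\mathbf S)\le t$ implies $\tau_\varepsilon(\mathbf S')\le F_k(t)$.*

*Proof.* Suppose $\mathbf S'$ has $k+1$ eigenvalues in $(c-d,c+d)$. Their invariant subspace contains a unit vector $x$ with $\mathbf Sx=\mathbf S'x$. Then $\|(\mathbf S-c\mathbf I)x\|<d$, so $\mathbf S$ also has an eigenvalue in this interval. An unbounded interval is handled by passing to a bounded subinterval. ∎

## 3. Sharpness and the inner iteration

Our lower bounds use Lagrange interpolation, as in the analyses of worst-case convergence in [6, 13]. For a finite set $\mathcal Z$ of nonzero real numbers, put

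$$\Pi(z)=\prod_{z'\in\mathcal Z\setminus\{z\}}|1-z/z'|,\qquad \Lambda(\mathcal Z)=\sum_{z\in\mathcal Z}\frac1{\Pi(z)} .$$

**Lemma 3.1.** *If $\mathcal Z\subseteq\Sigma$ and $\varepsilon\Lambda(\mathcal Z)<1$, then $\tau_\varepsilon(\Sigma)\ge|\mathcal Z|$.*

*Proof.* If $\deg p<|\mathcal Z|$ and $p(0)=1$, interpolation on $\mathcal Z$ gives $1\le\sum_z|p(z)|/\Pi(z)$. ∎

A bad right-hand side is explicit. By the Cauchy–Schwarz inequality, $\sum_z p(z)^2/(\Lambda\Pi(z))\ge\Lambda^{-2}$, so it suffices to give the initial vector squared eigencomponents $1/(\Lambda\Pi(z))$ in the norm being minimized. In our main examples $\Lambda$ tends to $1$, which means that the iteration almost stagnates for $|\mathcal Z|-1$ steps.

The lemma also explains the hypothesis on $\lambda_{\min}$ in Corollary 2.3. A matrix with distinct eigenvalues in $[1-\varepsilon,1+\varepsilon]$ has $\tau_\varepsilon=1$. Moving one eigenvalue towards zero makes $\Lambda$ tend to $1$, and raises $\tau_\varepsilon$ to the order of the matrix.

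We now construct $t$ clusters, each just tight enough to be handled by a single root, and place $k$ further points above each one. Given integers $0=d_1<\dots<d_t$ with $d_{i+1}\ge d_i+2$, and a large parameter $T$, define

$$w_i=1+\sum_{j<i}(d_i-d_j),$$

$$\mathcal C_i=\{T^{d_i}(1+bT^{-w_i}):0\le b<h_i\},\qquad \mathcal X_i=\{aT^{d_i+1}:1\le a\le k\},$$

where $a$ and $b$ are integers. Note that $\mathcal C_1=\{1\}$.

**Lemma 3.2.** *The integers $d_i$ can be chosen so that the following hold as $T\to\infty$.*

1. *The polynomial $p(x)=\prod_{i=1}^t(1-x/T^{d_i})$ is $O(1/T)$ on every $\mathcal C_i$ and at $1+1/T$.*
2. *The set $\mathcal Z=\bigcup_i(\mathcal C_i\cup\mathcal X_i)$ has $F_k(t)$ points, and both $\Lambda(\mathcal Z)$ and $\Lambda(\mathcal Z\setminus\mathcal X_t)$ tend to $1$.*

*Proof.* On $\mathcal C_i$, the factors of $p$ with index below $i$ have product $O(T^{w_i-1})$. The $i$th factor is $O(T^{-w_i})$, and the others tend to $1$. The same estimate applies at $1+1/T$. This proves the first assertion.

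For the second, a point $z'$ of higher order in $T$ than $z$ contributes a factor tending to $1$ to $\Pi(z)$. Thus $\Pi(1)\to1$. If $z\in\mathcal X_i$, the other points of $\mathcal X_i$ contribute nonzero constants, and the points of lower order contribute factors tending to infinity. Hence $\Pi(z)\to\infty$. If $z\in\mathcal C_i$ with $i\ge2$, then $\Pi(z)=\Theta(T^{e_i})$, where

$$e_i=\sum_{j<i}\big[(h_j+k)(d_i-d_j)-k\big]-(h_i-1)w_i .$$

With $d_1,\dots,d_{i-1}$ fixed, $e_i$ is an affine function of $d_i$ with slope

$$\sum_{j<i}(h_j+k-h_i+1)=(k+1)(i-1)-G_{i-1}.$$

This slope is positive by (2.2). We choose the $d_i$ successively so that every $e_i$ is positive. Then $\Pi(z)\to\infty$ for every $z\ne1$. Removing $\mathcal X_t$ removes only factors that tend to $1$. ∎

To turn these sets into matrices, we use the two converse interlacing theorems [11, Section 4.3]:

- If $\lambda_1<\lambda_1'<\dots<\lambda_t<\lambda_t'$, then $\operatorname{diag}(\lambda_i)+uu^T$ has eigenvalues $\lambda_i'$ for some real vector $u$.
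- If $\lambda_1<\lambda_1'<\dots<\lambda_{t-1}'<\lambda_t$, then some real symmetric matrix with eigenvalues $\lambda_i$ has a leading principal submatrix of order $t-1$ with eigenvalues $\lambda_i'$.

**Theorem 3.3.** *For all $k,t\ge1$ and $\varepsilon,\varepsilon'\in(0,1)$, there are a symmetric positive definite $\mathbf S$ and a matrix $\mathbf U$ with $k$ columns such that*

$$\tau_\varepsilon(\mathbf S)\le t,\qquad \tau_{\varepsilon'}(\mathbf S+\mathbf U\mathbf U^T)\ge F_k(t).$$

*Thus the bound in Corollary 2.3 is attained for every $k$, $t$ and $\varepsilon$.*

*Proof.* Let $\mathbf S$ be the direct sum of a diagonal matrix listing $\bigcup_i\mathcal C_i$ and $k$ copies of $\operatorname{diag}(T^{d_1},\dots,T^{d_t})$. For $T>k$, a positive semidefinite rank-one update of the $a$th copy changes its eigenvalues to $aT^{d_i+1}$, $i=1,\dots,t$. The updated matrix has spectrum $\mathcal Z$. Apply Lemmas 3.1 and 3.2 with $T$ large. ∎

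The use of two tolerances shows that the loss is not a borderline effect. The original iteration can reach any prescribed accuracy in $t$ steps, while the modified one makes arbitrarily little progress in $F_k(t)-1$ steps.

We can now settle the inner iteration.

**Theorem 3.4.** *For every preconditioner of the form (1.2), $\tau_\varepsilon(\mathbf B_*)\le t$ implies*

$$\tau_\varepsilon(\mathbf B)\le F_k(t)-k .$$

*Conversely, let $k\ge1$, $t\ge2$, $\beta>0$ and $\varepsilon,\varepsilon'\in(0,1)$. There is a system (1.1) for which $\tau_\varepsilon(\mathbf B_*)\le t$ with $\mathbf W^{-1}=\beta\mathbf I$, and dropping $k$ suitable rows gives $\tau_{\varepsilon'}(\mathbf B)\ge F_k(t)-k$.*

*Proof.* The matrix $\mathbf B$ is similar to $\mathbf I+\mathbf E^{1/2}\mathbf A^T\mathbf V\mathbf A\mathbf E^{1/2}$. This is obtained from the corresponding matrix for $\mathbf B_*$ by subtracting a positive semidefinite matrix of rank at most $k$. Both have smallest eigenvalue $1$, since $m<n$. Corollary 2.3 and case 1 of Theorem 2.2 give the upper bound.

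For the converse, take $\mathbf M=\mathbf M_0\oplus\dots\oplus\mathbf M_k$. Let $\mathbf I+\beta\mathbf M_0$ be diagonal and list $\bigcup_{i\ge2}\mathcal C_i$. For $1\le a\le k$, let $\mathbf I+\beta\mathbf M_a$ have eigenvalues

$$1+1/T,\ T^{d_2},\ \dots,\ T^{d_t},$$

and let its leading principal submatrix of order $t-1$ have eigenvalues $aT^{d_i+1}$, $i=1,\dots,t-1$. These numbers interlace strictly for large $T$, and $\mathbf M$ is positive definite.

Drop the last row of each of the blocks $\mathbf M_1,\dots,\mathbf M_k$. The spectrum of $\mathbf B$ consists of $1$ and the eigenvalues of the retained principal submatrix of $\mathbf I+\beta\mathbf M$. It is therefore $\mathcal Z\setminus\mathcal X_t$. The spectrum of $\mathbf B_*$ is $\{1+1/T\}\cup\bigcup_i\mathcal C_i$. Lemmas 3.1 and 3.2 complete the proof. ∎

**Remark 3.5.** The logarithm in Theorem 3.3 is a cost of treating $\mathbf S'=\mathbf S+\mathbf U\mathbf U^T$ as a single operator. Let $p$ attain $\tau_\varepsilon(\mathbf S)=t$, and put $\mathbf Q=(\mathbf I-p(\mathbf S))\mathbf S^{-1}$. In the semidefinite order, $\mathbf Q$ lies between $(1-\varepsilon)\mathbf S^{-1}$ and $(1+\varepsilon)\mathbf S^{-1}$. Hence $(\mathbf Q^{-1}+\mathbf U\mathbf U^T)^{-1}$ lies between $(1-\varepsilon)(\mathbf S')^{-1}$ and $(1+\varepsilon)(\mathbf S')^{-1}$. Applying it by the Sherman–Morrison–Woodbury formula gives relative error at most $\varepsilon$ in the energy norm, using $(k+1)(t-1)$ products with $\mathbf S$.

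## 4. The outer iteration

The outer matrix is indefinite, but its positive eigenvalues are few and can be removed cheaply.

**Theorem 4.1.** *For every preconditioner of the form (1.2), $\tau_\varepsilon(\mathbf K_*^{-1}\mathbf H)\le t$ implies*

$$\tau_\varepsilon(\mathbf K^{-1}\mathbf H)\le F_k(t)+2k+2 .$$

*If $\mathbf W^{-1}=\beta\mathbf I$ and $\beta\gamma_1\ge1$, the bound improves to $(k+1)t+2k+2$.*

*Proof.* Let $\Sigma$ and $\Sigma'$ be the sets of moduli of the negative eigenvalues of $\mathbf K_*^{-1}\mathbf H$ and $\mathbf K^{-1}\mathbf H$. Then $\Sigma\subset(0,1)$ and $\tau_\varepsilon(\Sigma)\le t$.

For $c>0$, the number $\mathcal N(c)$ of eigenvalues of $\mathbf K^{-1}\mathbf H$ below $-c$ equals the number of negative eigenvalues of $\mathbf H+c\mathbf K$. Define $\mathcal N_*(c)$ in the same way. Since $\mathbf K_*-\mathbf K$ is positive semidefinite of rank at most $k$,

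$$\mathcal N_*(c)\le \mathcal N(c)\le \mathcal N_*(c)+k .$$

Both preconditioned matrices have $m$ negative eigenvalues, so $\min\Sigma'\ge\min\Sigma$. On an open interval disjoint from $\Sigma$, the function $\mathcal N_*$ is constant, so $\mathcal N$ decreases by at most $k$. Thus $\Sigma'$ is a $k$-modification of $\Sigma$. The same count for the positive eigenvalues of $\mathbf H-c\mathbf K$ shows that all positive eigenvalues of $\mathbf K^{-1}\mathbf H$ are at least $1$, and that at most $k$ exceed $1$. Denote the latter by $\nu_j$.

With $q$ from Theorem 2.2, consider

$$q(-x)\,(1-x^2)\prod_j(1-x^2/\nu_j^2).$$

It vanishes at every eigenvalue outside $[-1,0)$, and has modulus at most $\varepsilon$ at the others. This proves the first bound.

If $\mathbf W^{-1}=\beta\mathbf I$, then $\Sigma$ consists of the numbers $\beta\gamma_j/(1+\beta\gamma_j)$ [9, Theorem 2.4]. For $\beta\gamma_1\ge1$ they lie in $[1/2,1)$, and case 2 of Theorem 2.2 applies. ∎

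Lower bounds need more care than in Section 3, because dropping a row cannot move the outer eigenvalues to arbitrary interlacing positions. We use a form of the secular equation of [9]. In the rest of this section $\mathbf W^{-1}=\beta\mathbf I$, and eigenvalues are written as $-1/v$. For the negative eigenvalues of $\mathbf K_*^{-1}\mathbf H$, the values of $v$ are the eigenvalues of $\mathbf I+(\beta\mathbf M)^{-1}$.

**Lemma 4.2.** *Let $v_l>1$ be finitely many distinct numbers, and let $u=(u_l)$ be a unit vector. There is a positive definite matrix $\mathbf M'$, with $\mathbf I+(\beta\mathbf M')^{-1}$ having eigenvalues $v_l$, that has the following property. If $\mathbf M'$ is a direct summand of $\mathbf M$, and precisely its last row is dropped among its rows, then $-1/v$ is an eigenvalue of $\mathbf K^{-1}\mathbf H$ for every root $v$ of*

$$\sum_l\frac{u_l^2}{v_l-v}=1+v .\tag{4.1}$$

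*A direct summand with no dropped rows contributes the same negative eigenvalues as it does to $\mathbf K_*^{-1}\mathbf H$.*

*Proof.* Write $\mathbf V=\beta(\mathbf I-\mathbf P)$, where $\mathbf P$ projects onto the dropped coordinates. Let $\nu\ne0,1$. Substitution shows that $\big((\nu/\beta)\mathbf E\mathbf A^T\mathbf M^{-1}z,\ z\big)$ is an eigenvector for $\nu$ whenever $z\ne0$ satisfies

$$\big(\nu(\nu-1)\mathbf M^{-1}+\nu^2\mathbf V-\beta\mathbf I\big)z=0 .$$

With $v=-1/\nu$, this condition becomes

$$\Big(\mathbf I+(\beta\mathbf M)^{-1}-v\mathbf I-\frac{\mathbf P}{1+v}\Big)z=0 .$$

It decouples over direct summands, which proves the last assertion.

Define $\mathbf M'$ by $\mathbf I+(\beta\mathbf M')^{-1}=\mathbf Q\operatorname{diag}(v_l)\mathbf Q^T$, where $\mathbf Q$ is orthogonal with last row $u^T$. On this summand, the condition is that $\operatorname{diag}(v_l-v)-uu^T/(1+v)$ be singular. This holds at every root of (4.1). Neither $0$ nor $-1$ is a root, since $v_l>1$. ∎

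We first show that the factor $k+1$ in the second bound of Theorem 4.1 is needed, however large $\beta\gamma_1$ is. The example is of the kind that attains Farrell's bound [5].

**Proposition 4.3.** *Let $k\ge1$, $t\ge3$ and $\beta>0$, and prescribe $t-1$ distinct positive numbers. There is a system (1.1), whose matrix $\mathbf M$ has these numbers as its distinct eigenvalues, such that $\tau_\varepsilon(\mathbf K_*^{-1}\mathbf H)\le t$ for all $\varepsilon$, while dropping $k$ suitable rows gives $\tau_\varepsilon(\mathbf K^{-1}\mathbf H)\ge(k+1)t$ for all sufficiently small $\varepsilon$.*

*Proof.* Take $k+1$ summands, each with the prescribed eigenvalues, and drop a row from each of $k$ of them as in Lemma 4.2. The matrix $\mathbf K_*^{-1}\mathbf H$ has $t$ distinct eigenvalues. All of them persist, because one summand is untouched and $\mathbf A$ has a null vector.

If every $u_l$ is nonzero, (4.1) has $t$ distinct roots: one between each pair of consecutive poles, one in $(0,\min v_l)$, and one in $(-1,0)$. Requiring a given number to be a root confines the weights $u_l^2$ to a proper affine subset of their simplex, since the $t-1\ge2$ coefficients $1/(v_l-v)$ are distinct. We can therefore choose the $k$ vectors successively so that no root is repeated. This gives $(k+1)t$ distinct eigenvalues, and Lemma 3.1 applies. ∎

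To obtain the logarithm at a fixed tolerance, we place clusters at positions proportional to fourth powers. The required estimates are collected in the next lemma. Write $\ln^+y=\max(0,\ln y)$.

**Lemma 4.4.** *For $1\le i,j\le g$ with $i\ne j$, put*

$$\ell_{ij}=\ln\big|1-(i/j)^4\big|,\qquad f_i=1+\Big\lfloor\frac k8\ln^+\big(i/g^{1/5}\big)\Big\rfloor .$$

*Then $\sum_{j\ne i}\ell_{ij}\ge-1$, and*

$$R_i:=\sum_{j\ne i}(k+1+f_j-f_i)\,\ell_{ij}\ \ge\ \frac{ki}5-4k(1+\ln i).$$

*Proof.* Write $\ell_{ij}=4\ln^+(i/j)-e_{ij}$, where

$$e_{ij}=-\ln\big(1-\min(i/j,\,j/i)^4\big)>0 .$$

Comparison with integrals of monotone functions gives

$$\sum_{j<i}\ln(i/j)\ge i-1-\ln i,\qquad \sum_{j<i}\ln^2(i/j)\le2i,$$

and

$$\sum_{j\ne i}e_{ij}\le -i\int_0^1\ln(1-y^4)\,dy-i\int_1^\infty\ln(1-y^{-4})\,dy=i\sum_{a\ge1}\frac8{16a^2-1}<0.9\,i .$$

For $y=j/i>1$ we have $e_{ij}\ln y\le(y-1)/(y^4-1)\le y^{-3}$. Hence

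$$\sum_{j>i}e_{ij}\ln(j/i)\le i/2 .$$

The first assertion follows because $3.1\,i-4-4\ln i\ge-1$ for every positive integer $i$.

For the second, note that $f_i$ is nondecreasing and $|f_j-f_i|\le1+\frac k8|\ln(j/i)|$. For $j<i$, the coefficient of $\ell_{ij}$ therefore lies between $k-\frac k8\ln(i/j)$ and $k+1$. For $j>i$, it is at most $k+2+\frac k8\ln(j/i)$. Thus

$$R_i\ge4k(i-1-\ln i)-ki-0.9(k+2)i-\frac{ki}{16}.$$

Since $k+2\le3k$ and $3-2.7-\frac1{16}>\frac15$, the result follows. ∎

**Theorem 4.5.** *Fix $k\ge1$, $\beta>0$ and $\varepsilon,\varepsilon'\in(0,1)$. For every sufficiently large $t$, there is a system (1.1) for which $\tau_\varepsilon(\mathbf K_*^{-1}\mathbf H)\le t$, while dropping $k$ suitable rows gives*

$$\tau_{\varepsilon'}(\mathbf K^{-1}\mathbf H)\ge\frac1{10}\,kt\ln t .$$

*The eigenvalues of $\mathbf K_*^{-1}\mathbf H$ in this example have moduli in $[t^{-20k},1]$.*

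*Proof.* Put $g=t-2$. Asymptotic notation refers to $g\to\infty$ with $k$ fixed, and is uniform in the index $i$.

*Step 1: the system.* Let

$$v_0=g^{15k+5},\qquad v_i=g^5/i^4\quad(1\le i\le g).$$

These numbers are at least $g$, and any two differ by at least $4$. For $i\ge1$ define

$$\omega_i=\prod_{\substack{0\le j\le g\\ j\ne i}}|1-v_j/v_i|=(v_0/v_i-1)\exp\Big(\sum_{\substack{1\le j\le g\\ j\ne i}}\ell_{ij}\Big),\qquad \eta_i=\frac1{g\,\omega_i}.$$

By Lemma 4.4, $\omega_i\ge g^{15k}/3$ for large $g$, so $\eta_i\le3g^{-16}$. The $i$th *cluster* consists of the $f_i=O(\ln g)$ numbers

$$v_i(1-b\eta_i),\qquad 0\le b<f_i .$$

They lie within $O(g^{-11}\ln g)$ of $v_i$.

Take $\mathbf M=\mathbf M_0\oplus\dots\oplus\mathbf M_k$. Let $\mathbf I+(\beta\mathbf M_0)^{-1}$ be diagonal and list $v_0$ and all the cluster points. For $1\le a\le k$, let $\mathbf M_a$ be given by Lemma 4.2 for the numbers $v_0,\dots,v_g$ and the weights

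$$u_0^2=1-\frac ak,\qquad u_i^2=\frac a{kg}\quad(1\le i\le g).$$

Drop the last row of each of $\mathbf M_1,\dots,\mathbf M_k$. The assertion about moduli holds because $v_0\le t^{20k}$.

*Step 2: the new eigenvalues.* Fix $a$ and $i\ge1$, and substitute $v=v_i-\delta$ with $0<\delta\le1$ into (4.1). The terms with $l\ne i$ have a sum of modulus at most $1/3$. The difference between the two sides is therefore

$$\frac{a}{kg\,\delta}-v_i+\xi(\delta),\qquad |\xi(\delta)|\le2 .$$

At $\delta=(a\pm\frac14)/(kgv_i)$, the first two terms sum to $\mp v_i/(4a\pm1)$. This has modulus greater than $2$ once $g>8k+2$. Hence there is a root with

$$\frac{a-\frac14}{kgv_i}<\delta<\frac{a+\frac14}{kgv_i}.\tag{4.2}$$

Let the $i$th *group* consist of the $i$th cluster and one such root for each $a$. Let group $0$ be $\{v_0\}$. By Lemma 4.2, the set

$$\mathcal Z=\{-1/v:\ v\text{ belongs to a group}\}$$

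is contained in the spectrum of $\mathbf K^{-1}\mathbf H$. For two of its points, $|1-z/z'|=|v-v'|/v$.

Within group $i\ge1$, this quotient is at least $\eta_i$ for two cluster points. For any other pair in the group, (4.2) gives $|v-v'|\ge1/(2kgv_i)$ when $g$ is large, so the quotient is at least $g^{-12}\ge\eta_i$. In particular, group $i$ has exactly $k+f_i$ points.

All points of group $i$ lie within $2/g^2$ of $v_i$. For points in different groups $i$ and $j$, it follows that

$$|1-v'/v|=|1-v_j/v_i|\,\big(1+O(g^{-2})\big).\tag{4.3}$$

There are $O(g\ln g)$ points in total, so the errors in (4.3) change each product below by a factor $1+o(1)$.

*Step 3: the unmodified iteration.* The polynomial

$$p(x)=(1-x)\prod_{j=0}^g(1+v_jx)$$

has degree $t$ and vanishes at $1$ and $-1/v_0$. If $v$ is in the $i$th cluster, then

$$|p(-1/v)|\le(1+o(1))\,\omega_if_i\eta_i=O(\ln g/g).$$

Hence $\tau_\varepsilon(\mathbf K_*^{-1}\mathbf H)\le t$ for large $t$.

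*Step 4: the modified iteration.* Let $z=-1/v$ with $v$ in group $i\ge1$. By Step 2, the other points of this group contribute at least $\eta_i^{f_i-1}g^{-12k}$ to $\Pi(z)$. Using (4.3) for the remaining points, and then the definition of $\eta_i$, we get

$$\begin{aligned}\ln\Pi(z)&\ge\ln(v_0/v_i-1)+\sum_{\substack{1\le j\le g\\ j\ne i}}(k+f_j)\ell_{ij}+(f_i-1)\ln\eta_i-12k\ln g-o(1)\\&=R_i+(2-f_i)\ln(v_0/v_i-1)-(f_i-1+12k)\ln g-o(1).\end{aligned}$$

If $i\le g^{1/5}$, then $f_i=1$, and Lemma 4.4 bounds this below by

$$\big(15-12-\tfrac45\big)k\ln g-O(1).$$

If $i>g^{1/5}$, it is at least $kg^{1/5}/5-O(\ln^2g)$. In both cases $\Pi(z)\ge g^2$ for large $g$. For the remaining point,

$$1\ge\Pi(-1/v_0)\ge1-|\mathcal Z|\,g^{-15k}.$$

Since $|\mathcal Z|=O(g\ln g)$, we conclude that $\Lambda(\mathcal Z)\to1$.

Finally, $f_i\ge\frac k8\ln(i/g^{1/5})$ and $\ln g!\ge g\ln g-g$. Therefore

$$|\mathcal Z|\ge\sum_{i=1}^g(k+f_i)\ge\frac k{10}\,g\ln g+\frac78\,kg\ge\frac k{10}\,t\ln t$$

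for large $t$. Lemma 3.1 completes the proof. ∎

Lemma 2.1 gives $F_k(t)\le(k+1)t\ln t+(2k+2)t$, so Theorems 4.1 and 4.5 agree up to an absolute constant for large $t$. The example has $\beta\gamma_m=O(1/t)$. By the second part of Theorem 4.1, some eigenvalue of $\beta\mathbf M$ must be below $1$ in any example of this strength.

## 5. Application to semidefinite programming

The application considered in [9] is the semidefinite program

$$\min\ C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \text{ for all }i,\qquad X\succeq0,$$

with dual slack $Z=C-\sum_i y_iA_i$. On the central path, $X^\mu Z^\mu=\mu I$. The Newton matrix has the form (1.1), with $\mathbf E=X^\mu\otimes(Z^\mu)^{-1}$ and with the vectorized $A_i$ as the rows of $\mathbf A$. Its dual Schur complement has entries

$$\mathbf M^\mu_{ij}=\operatorname{tr}A_iX^\mu A_j(Z^\mu)^{-1}.$$

The analysis in [9] takes $\beta=\mu^{-\alpha}$ with $\alpha\ge0$, and assumes strict complementarity and nondegeneracy. We show that for $\alpha=0$ these assumptions do not exclude our examples.

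**Theorem 5.1.** *Take an example from Theorem 3.4 or Theorem 4.5 with $\beta=1$, and let $\gamma_m$ be the largest eigenvalue of its matrix $\mathbf M$. There is a strictly feasible, strictly complementary, primal and dual nondegenerate semidefinite program, with a rank-one solution, for which the following holds at every $0<\mu\le1/\gamma_m$. The corresponding unmodified iteration has $\tau_\varepsilon\le t+1$, and dropping one fixed set of $k$ rows gives the lower bound of the respective theorem.*

*Proof.* Choose $a_1,\dots,a_m\in\mathbb R^m$ with $2a_i^Ta_j=\mathbf M_{ij}$. Set

$$C=\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad A_0=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad A_i=\begin{bmatrix}0&a_i^T\\a_i&0\end{bmatrix}\quad(1\le i\le m),$$

with $b_0=1$ and $b_i=0$ for $i\ge1$. The central path is

$$X^\mu=\operatorname{diag}(1,\mu I),\qquad Z^\mu=\operatorname{diag}(\mu,I),$$

with $y_0=-\mu$ and the other multipliers zero. Its limit is strictly complementary and has primal rank one. The constraint matrices are linearly independent and have zero trailing blocks, which gives primal nondegeneracy. Their leading entries span $\mathbb R$, which gives dual nondegeneracy. Direct calculation yields

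$$\mathbf M^\mu=\mu^{-1}\oplus\mathbf M .$$

Drop the same rows as in the example. The eigenvalues used for its lower bound depend only on the summand $\mathbf M$, so they are still present.

The unmodified inner matrix acquires the eigenvalue $1+1/\mu$, which is its largest. The unmodified outer matrix acquires the eigenvalue $-1/(1+\mu)$, which is its most negative. In either case, one additional linear factor removes this eigenvalue without increasing the residual polynomial at the other eigenvalues of the same sign. In the outer case, the polynomial of Step 3 already vanishes at the only positive eigenvalue. ∎

## 6. Conclusions and future work

At a fixed tolerance, a positive semidefinite update of rank $k$ can turn $t$ CG steps into exactly $F_k(t)$ steps, and no more. For the preconditioners of [9], the exact worst case for the inner iteration is $F_k(t)-k$. The worst case for the outer iteration is of order $kt\log t$ for large $t$. Consequently the estimate of $2k$ additional steps does not extend to the actual iteration counts, and Farrell's factor $k+1$ does not extend to positive tolerances.

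Several questions remain. We have not found the leading constant for the outer iteration, and our lower bound for it requires $t$ to be large in terms of $k$ and the tolerances. The inner and outer lower bounds are proved on different systems. Finally, the examples with logarithmic growth contain extremely tight clusters. Rounding errors act much like a widening of clusters [7], so a corresponding result in finite precision would require a separate analysis.
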